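\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\newtheorem{defi}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}

\newcommand{\KK}{\mathbb{K}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\Defl}{\mathsf{Deflate}}
\newcommand{\Ball}{\mathrm{Ball}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{im}

\title{Newton's method with a ladder of tolerances for arbitrary zeros of analytic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{non-isolated singular zero, deflation, Newton's method, quadratic convergence}

\begin{document}

\begin{abstract}
Lee, Li and Zhi proved that a two-step Newton's method converges quadratically to an isolated zero of a square analytic system, provided that one deflation step regularizes the zero and a suitable rank tolerance is supplied. We give a deterministic method that needs none of these hypotheses. For any real or complex analytic system and any compact subset of its domain, it converges quadratically to a zero, after a bounded number of restarts, from every point of the subset whose residual is small enough. The zero set $Z$ may be positive-dimensional, singular and non-reduced. The main ingredient is a gap theorem: among $\dim Z+1$ tolerances that are small enough, and far enough from each other and above the residual, one makes numerical deflation agree with exact deflation at a nearby zero. For the deflation we use, this number cannot be lowered in general. We assume exact arithmetic, the residual threshold is not explicit, and our cost bound is exponential in the number of deflation rounds.
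\end{abstract}

\maketitle

\section{Introduction}

Let $f=[f_1,\dots,f_m]^\top$ be a real or complex analytic system in $n$ variables with zero set $Z$, and let $x$ be a point at which the \emph{residual} $\epsilon=\|f(x)\|$ is small. We wish to refine $x$ to a point of $Z$. Newton's method does this with quadratic convergence near a zero at which the Jacobian $Df$ is invertible. Near other zeros it may converge slowly or not at all.

Lee, Li and Zhi \cite[Theorem 12]{LLZ} restored quadratic convergence at an isolated zero of a square system that is \emph{deflation-one}, meaning that the deflation of \cite{LVZ} stops after one step. Their two-step method adds no variables. It takes as input a tolerance that must reveal the rank of the Jacobian at the unknown zero. Zeros that need more deflation steps are left as an open problem for their method.

This paper treats all zeros, isolated or not. The non-isolated case has a difficulty of its own. At an isolated zero, deflation examines finitely many fixed numbers, and every small tolerance separates the zero ones from the nonzero ones. Along a singular set of positive dimension, these numbers take arbitrarily small nonzero values. A tolerance computed from the residual can then lead to a deflated system that is useless, however small the residual is. We show that a short list of tolerances always contains a correct one.

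\subsection*{Outline of results}
Assume that the domain of $f$ is connected and that $f\not\equiv0$. Fix an integer $q>\dim Z$; the choice $q=n$ is always allowed. For $\omega>1$, consider the \emph{ladder} of tolerances
\begin{equation}\label{eq:ladder}
\tau_i=\epsilon^{1/\omega^{i}},\qquad i=1,\dots,q.
\end{equation}
For $\ell=0,1,2,\dots$ and each $\tau_i$, our algorithm performs $\ell$ rounds of deflation at $x$. It then runs Newton's method on the resulting square system, which has order at most $n$, for as long as a simple progress test holds.

Let $K$ be a compact set of starting points. Let $\ell^*$ be the largest number of rounds that exact deflation needs at a zero in a fixed compact neighborhood of $K$. This number is finite (Corollary \ref{cor:bounded}). We prove the following in exact arithmetic.
\begin{enumerate}
\item Take $\omega=(\log(1/\epsilon))^{1/(2q)}$. For every $x\in K$ whose residual is below a threshold independent of $x$, the algorithm starts at most $q(\ell^*+1)$ runs. The last run converges to a zero $\zeta$, with
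\[\|y_j-\zeta\|\le(1/2)^{2^j-1}\|x-\zeta\|.\]
Counting all runs, a residual at most $\delta\le1/2$ is reached within $q(\ell^*+1)(2+\log_2\log_2(1/\delta))$ Newton steps (Theorem \ref{thm:main}). With $q=n$, the only inputs are $f$ and $x$.
\item For a large enough constant $\omega$, a bounded number of these steps defines an operator $N_\omega$. From every $x_0\in K$ with small enough residual, the iterates $x_{k+1}=N_\omega(x_k)$ converge to a zero $\zeta$, with
\[\|x_{k+1}-\zeta\|\le\dist(x_k,Z)^2\le\|x_k-\zeta\|^2\]
(Theorem \ref{thm:stationary}). The threshold and the bound on the work per iteration are uniform over $K$, including near singular points of $Z$.
\item The algorithm can fail with $q=\dim Z$ tolerances (Example \ref{ex:sharp}). In (2), the distance $\|x_0-\zeta\|$ is at most a power of the residual. The exponent must depend on $f$ for any quadratically convergent iteration that chooses among finitely many rational maps (Example \ref{ex:holder}).
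\end{enumerate}
A step uses derivatives of order at most $\ell^*+1$ and $m(n+1)^{O(\ell^*+1)}$ arithmetic operations. The setting of \cite{LLZ} falls under the case $q=\ell^*=1$.

\subsection*{Related works}
For isolated zeros, deflation goes back to Ojika, Watanabe and Mitsui \cite{OWM} and was developed in \cite{Lec,DZ,LVZ}. Hauenstein, Mourrain and Szanto \cite{HMS} deflate without new variables. Giusti and Yakoubsohn \cite{GY} do so with Schur complements; they also determine ranks without an input tolerance and prove $\gamma$- and $\alpha$-theorems. A certified iteration is given in \cite{MMS}, and a recent superlinear endgame for corank one uses only first derivatives \cite{KKZ}. See \cite{BI} for the related construction of defining systems. Quadratic refinement of isolated zeros is thus known, and our deflation procedure is a variant of those in \cite{HMS,GY}.

For non-isolated zeros, the Levenberg--Marquardt method converges quadratically under the error bound $\dist(x,Z)\le C\|f(x)\|$ \cite{YF}. Under a H\"older error bound, the superlinear rates in \cite{AAFV} require a restriction on the exponent. Zeng \cite{Zeng} proves quadratic convergence of a truncated-rank Newton iteration at \emph{semiregular} zeros, where $Z$ is a manifold whose dimension is the nullity of the Jacobian.

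The closest earlier work is that of Hauenstein and Wampler \cite{HW} on isosingular sets, which is related to Boardman's Jacobian extensions \cite{Boa}. They show that deflation stabilizes at any given zero of a polynomial system. Our Lemma \ref{lem:final} is an analytic form of this fact. Together with \cite{Zeng}, it yields a quadratically convergent iteration near a given zero once the exact ranks at that zero are known, and both the iteration and its neighborhood depend on the zero. What we add is a way to find a correct deflation from $x$ alone, among $q(\ell^*+1)$ candidates, uniformly along $Z$. We know of no earlier result of this kind. For polynomial systems, doubly logarithmic dependence on the accuracy is also achieved by global algebraic algorithms, at a cost exponential in $n$ \cite{Ren}.

Two further ideas are borrowed. Thresholds computed from a residual are used to identify active constraints in \cite{FFK}. Passing from a sequence of approximate solutions to a prime ideal is in the spirit of the ultraproduct proofs of approximation theorems in \cite{BDLD}.

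\subsection*{Structure of the paper}
Section \ref{sec:prelim} describes the deflation procedure. Section \ref{sec:gap} proves the gap theorem. Section \ref{sec:newton} contains the algorithm, its convergence, and the examples on sharpness. Section \ref{sec:cost} bounds the cost and compares the method with \cite{LLZ}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\KK$ is $\mathbb{R}$ or $\mathbb{C}$, the set $\Omega\subset\KK^n$ is open and connected, and $f:\Omega\to\KK^m$ is analytic and not identically zero. We assume that $Z=f^{-1}(0)$ is nonempty. We use Euclidean norms and the induced operator norms, and write $\partial_j=\partial/\partial X_j$.

\subsection{Analytic germs}
The ring $\OO_\xi$ of germs of analytic functions at $\xi$ is a Noetherian local domain of Krull dimension $n$ \cite{Ruiz}. Its maximal ideal is denoted by $\mm_\xi$. For $\xi\in Z$, let $I_\xi$ be the ideal of germs that vanish on $Z$ near $\xi$. The dimension of $Z$ is
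\[\dim Z=\max_{\xi\in Z}\,\dim(\OO_\xi/I_\xi).\]
Thus a chain of prime ideals containing $I_\xi$ has at most $\dim Z$ strict inclusions. Since $I_\xi\ne0$, we have $\dim Z\le n-1$.

We also use the \L ojasiewicz inequality \cite{Loj}, \cite[Section 6]{BM}. If $u$ is an analytic map near $\xi$ with $u(\xi)=0$, then there are $C,\theta>0$ such that
\begin{equation}\label{eq:loj}
\dist(x,u^{-1}(0))\le C\|u(x)\|^\theta\qquad\text{for all $x$ near $\xi$.}
\end{equation}
The complex case follows from the real one by identifying $\mathbb{C}^n$ with $\mathbb{R}^{2n}$.

\subsection{Deflation without additional variables}
A \emph{state} consists of a list $F$ of functions, a list $G=[g_1,\dots,g_r]^\top$ of members of $F$, a list $P=(p_1,\dots,p_r)$ of distinct indices in $\{1,\dots,n\}$, and a vector field $L_j$ for each \emph{free} index $j\notin P$. Initially $F=f$, the lists $G$ and $P$ are empty, and $L_j=\partial_j$. Pairs $(h,j)$ with $h\in F$ and $j$ free are ordered by the position of $h$ and then by $j$. Given $x\in\Omega$ and a tolerance $\tau\ge0$, we use two operations.

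\smallskip
\noindent\emph{Elimination.} As long as some pair satisfies $|L_jh(x)|>\tau$, take the first such pair and call the function $L_jh$ a \emph{pivot}. Append $h$ to $G$ and $j$ to $P$. For each remaining free index $k$, replace $L_k$ by
\[L_k-\frac{L_kh}{L_jh}\,L_j.\]

\noindent\emph{Extension.} Append to $F$ the functions $L_jh$ for all current pairs $(h,j)$, in order.
\smallskip

A \emph{round} is an extension followed by an elimination. The procedure $\Defl(x,\tau,\ell)$ performs one elimination and then $\ell$ rounds. Its output consists of rational expressions in the derivatives of $f$, in which the only divisions are by pivots. These expressions depend on $x$ and $\tau$ only through the choices of pairs. The state is \emph{defined} at $y\in\Omega$ if the successive pivots are nonzero at $y$. In that case all its entries are analytic near $y$.

\begin{lem}\label{lem:state}
Wherever a state is defined, $L_j-\partial_j$ is a combination of the $\partial_p$ with $p\in P$, and $L_jG=0$. The determinant of the $r\times r$ matrix $H=(\partial_{p_b}g_a)_{a,b}$ is the product of the pivots.
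\end{lem}
\begin{proof}
The update of $L_k$ preserves the first two properties. When $(h,j)$ is chosen, $H$ gains a row for $h$ and a column for $j$. Adding a combination of the old columns turns the new column into $[L_jG;L_jh]=[0;L_jh]$. So the determinant is multiplied by the pivot.
\end{proof}

Exact deflation is the case where $\tau=0$ and the point is a zero.

\begin{defi}
Let $z\in Z$. The output of $\Defl(z,0,\ell)$ is \emph{final} if $L_jh$ lies in the ideal $(F)\OO_z$ for all pairs $(h,j)$. The least $\ell$ for which this holds is the \emph{deflation length} $\ell(z)$.
\end{defi}

\begin{lem}\label{lem:final}
For every $z\in Z$, the length $\ell(z)$ is finite. In a final state, $G(z)=0$, and $f$ vanishes on $\{G=0\}$ near $z$.
\end{lem}
\begin{proof}
At the end of an elimination with $\tau=0$, all $L_jh$ vanish at $z$. Hence $F(z)=0$ at every stage. If a state is not final, the next extension strictly enlarges $(F)\OO_z$. This happens only finitely often because $\OO_z$ is Noetherian.

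By Lemma \ref{lem:state}, the functions in $G$ and the functions $w_j=X_j-z_j$ with $j$ free are local coordinates at $z$, in which $L_j=\partial/\partial w_j$. In a final state, the Leibniz rule shows that each $L_j$ maps the ideal $(F)\OO_z\subset\mm_z$ into itself. So all derivatives of $f$ with respect to $w$ vanish at $z$. The restriction of $f$ to $\{G=0\}$ therefore has zero Taylor series.
\end{proof}

\begin{exm}\label{ex:running}
Let $f=Y^2-X^6$. Every zero other than the origin has length $0$. At the origin, the first round appends $-6X^5$ and $2Y$, and puts $2Y$ in $G$. The remaining field is $\partial_X$. The next four rounds produce $-30X^4$, $-120X^3$, $-360X^2$ and $-720X$. So the length is $5$, and $G=[2Y,-720X]^\top$.
\end{exm}

The next lemma relates $\ell$ to familiar invariants of isolated zeros; compare \cite{DZ,HMS} for its second part. By \cite[Theorems 4 and 5]{LLZ}, at a deflation-one zero $\xi$ there is $v\in\ker Df(\xi)$ such that
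\begin{equation}\label{eq:d1}
D^2f(\xi)(v,w)\notin\im Df(\xi)\qquad\text{for all nonzero }w\in\ker Df(\xi).
\end{equation}

\begin{lem}\label{lem:isolated}
Let $\xi\in Z$.
\begin{enumerate}
\item If $\xi$ is deflation-one, then $\ell(\xi)\le1$.
\item If $\mm_\xi^{\rho+1}\subset(f)\OO_\xi$, as at an isolated complex zero of depth $\rho$, then $\ell(\xi)\le\rho$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) After the first elimination, the $n-r$ independent vectors $v_j=L_j(\xi)$ lie in $\ker Df(\xi)$. They form a basis of it, since $H(\xi)$ is an invertible $r\times r$ submatrix of $Df(\xi)$. The first round appends the functions $L_jf$. Suppose an index is still free after this round. The value of its field at $\xi$ is a vector $w\ne0$ on which the differentials of all members of $F$ vanish. For $f$ this gives $w\in\ker Df(\xi)$. For $L_jf$, the product rule gives $D^2f(\xi)(v_j,w)\in\im Df(\xi)$ for all $j$. This contradicts \eqref{eq:d1}. So no index is free, and the state is final.

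(2) Suppose $\mm_\xi^{k+1}\subset(F)$ with $k\ge1$, and use the coordinates $(G,w)$ from the proof of Lemma \ref{lem:final}. A monomial of degree $k$ either lies in $(G)$ or has the form $w^\alpha=L_j(w_jw^\alpha)/(\alpha_j+1)$. So $\mm_\xi^k\subset(F)$ after one more round. After $\rho$ rounds we have $(F)=\mm_\xi$, which contains every $L_jh$.
\end{proof}

\section{Locating a correct tolerance}\label{sec:gap}

We want a tolerance for which deflation at $x$ makes the same choices as exact deflation at some nearby zero. To obtain a uniform statement, we study sequences of starting points. Below, ``eventually'' means for all large $\nu$, where the bound may depend on the germ and the exponent under consideration.

Let $J\subset\OO_\xi$ be a prime ideal. A sequence $z_\nu\to\xi$ is \emph{$J$-generic} if each $g\in J$ satisfies $g(z_\nu)=0$ eventually, and each $g\notin J$ satisfies $g(z_\nu)\ne0$ eventually.

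\begin{lem}\label{lem:dichotomy}
Let $x_\nu\to\xi$.
\begin{enumerate}
\item Let $0<t_\nu<1$ and $t_\nu\to0$. There are a subsequence and a prime ideal $J\subset\OO_\xi$ such that, along the subsequence,
\begin{align*}
g\in J&\implies\text{for some $c>0$, }\ |g(x_\nu)|\le t_\nu^c\ \text{ eventually},\\
g\notin J&\implies\text{for every $c>0$, }\ |g(x_\nu)|>t_\nu^c\ \text{ eventually}.
\end{align*}
\item Some subsequence of $(x_\nu)$ is $J'$-generic for some prime ideal $J'$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) For an infinite set $S$ of indices, let $J(S)$ be the set of germs with the first property along $S$. It is a proper ideal, since constant factors are absorbed by decreasing $c$. If $S'\subset S$, then $J(S')\supset J(S)$. As $\OO_\xi$ is Noetherian, we can choose $S$ so that $J=J(S)$ is maximal among these ideals. If a germ $g\notin J$ lacked the second property along $S$, it would lie in $J(S')$ for some infinite $S'\subset S$, contradicting maximality. The second property is preserved by products and excludes the first, so $J$ is prime.

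(2) Repeat the argument with the ideal of germs that vanish at $x_\nu$ for all large $\nu\in S$.
\end{proof}

Let $R=\{a/b: a,b\in\OO_\xi,\ b\notin J\}$ be the localization at a prime ideal $J$. It is a Noetherian local ring with maximal ideal $JR$, and it is closed under each $\partial_j$. Write $\Defl(J,\ell)$ for the deflation procedure run in $R$, with the test $|L_jh(x)|>\tau$ replaced by $L_jh\notin JR$. Its pivots are units of $R$. Hence all its functions and all coefficients of its fields lie in $R$. By Lemma \ref{lem:state}, so do the entries of $H^{-1}$.

\begin{lem}\label{lem:generic}
Let $z_\nu\in Z$ be a $J$-generic sequence. There is an integer $\ell_J$ such that, eventually, $\Defl(z_\nu,0,\ell_J)$ makes the same choices as $\Defl(J,\ell_J)$, and $\ell(z_\nu)\le\ell_J$.
\end{lem}
\begin{proof}
The ideals $(F)R$ increase from round to round. So for some $\ell_J$, the output of $\Defl(J,\ell_J)$ satisfies relations
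\begin{equation}\label{eq:relations}
L_jh=\sum_{h'\in F}a_{j,h,h'}\,h',\qquad a_{j,h,h'}\in R,
\end{equation}
for all pairs $(h,j)$. This computation and these relations involve finitely many elements of $R$ and finitely many identities among them. The identities hold as identities of functions on a fixed neighborhood of $\xi$, away from the zeros of finitely many denominators not in $J$. Eventually $z_\nu$ lies in this open set, and each tested element vanishes at $z_\nu$ exactly when it lies in $JR$. The two procedures then make the same choices. The relations \eqref{eq:relations} hold in $\OO_{z_\nu}$, so the state is final at $z_\nu$.
\end{proof}

\begin{cor}\label{cor:bounded}
The deflation length is bounded on every compact subset of $Z$.
\end{cor}
\begin{proof}
Otherwise there is a convergent sequence in that subset with $\ell(z_\nu)\to\infty$. This contradicts Lemmas \ref{lem:dichotomy}(2) and \ref{lem:generic}.
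\end{proof}

We now apply Lemma \ref{lem:dichotomy} at several scales at once. The resulting prime ideals form a chain, whose length is limited by $\dim Z$. This forces a gap between two consecutive scales.

\begin{thm}[Gap theorem]\label{thm:gap}
Let $K\subset\Omega$ be compact and let $q>\dim Z$ be an integer. There is $\omega_1\ge8$ with the following property. Suppose that $x\in K$ and that the positive numbers $\tau_0,\dots,\tau_q$ satisfy
\[\|f(x)\|\le\tau_0,\qquad \tau_{i-1}\le\tau_i^{\omega_1}\quad(1\le i\le q),\qquad \tau_q\le1/\omega_1.\]
Then there are $\tau\in\{\tau_1,\dots,\tau_q\}$ and $z\in Z$ such that:
\begin{enumerate}
\item $\|z-x\|\le\tau^5$;
\item $\Defl(x,\tau,\ell(z))$ makes the same choices as $\Defl(z,0,\ell(z))$;
\item the resulting state is defined on $\Ball(x,\tau)\subset\Omega$, and on this ball
\[\max\{\|Df\|,\|DG\|,\|D^2G\|,\|H^{-1}\|\}\le\tau^{-1/8}.\]
\end{enumerate}
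\end{thm}
\begin{proof}
Suppose not. For each integer $\nu\ge8$, choose a counterexample $x_\nu,\tau_{0,\nu},\dots,\tau_{q,\nu}$ for $\omega_1=\nu$. All the $\tau_{i,\nu}$ tend to $0$. We pass to subsequences without relabeling the indices. First assume $x_\nu\to\xi\in K$. Then $\xi\in Z$.

\emph{Finding the gap.} Apply Lemma \ref{lem:dichotomy}(1) with $t_\nu=\tau_{i,\nu}$ for $i=0,\dots,q$ in turn. Its conclusions persist along subsequences, so we obtain prime ideals $J_0,\dots,J_q$ for one subsequence. Since $\tau_{i-1,\nu}\le\tau_{i,\nu}$, we have $J_{i-1}\subset J_i$. By \eqref{eq:loj}, the point $x_\nu$ is eventually within $C\tau_{0,\nu}^\theta$ of $Z$. Every germ is Lipschitz near $\xi$, so $I_\xi\subset J_0$. As $q>\dim Z$, there is $i\ge1$ with $J_{i-1}=J_i$.

Call this ideal $J$, and put $t_\nu=\tau_{i,\nu}$ and $B_\nu=\Ball(x_\nu,t_\nu)$. From $J=J_{i-1}$ and $\tau_{i-1,\nu}\le t_\nu^{\nu}$ we get
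\begin{equation}\label{eq:small}
g\in J\implies\text{for every $N$, }\ |g(x_\nu)|\le t_\nu^N\ \text{ eventually}.
\end{equation}
If $g\notin J=J_i$ and $0<c<1$, then $|g(x_\nu)|>t_\nu^{c/2}$ eventually, while $g$ varies by $O(t_\nu)$ on $B_\nu$. Therefore
\begin{equation}\label{eq:large}
g\notin J\implies\text{for every $c>0$, }\ \inf_{B_\nu}|g|\ge t_\nu^c\ \text{ eventually}.
\end{equation}

\emph{Finding the zero.} Let $u=[u_1,\dots,u_s]^\top$ be generators of $J$, represented on a fixed neighborhood of $\xi$. For large $\nu$, let $z_\nu$ be a zero of $u$ nearest to $x_\nu$. By \eqref{eq:loj} and \eqref{eq:small}, we have $\|z_\nu-x_\nu\|\le t_\nu^5$ eventually. Each germ in $J$ vanishes at $z_\nu$ eventually, and by \eqref{eq:large} each other germ is eventually nonzero there. So $(z_\nu)$ is $J$-generic. As $f_1,\dots,f_m\in J$, we have $z_\nu\in Z$ eventually. Let $\ell_J$ be given by Lemma \ref{lem:generic}.

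\emph{Comparing the choices.} Let $\varphi=a/b\in R$ with $b\notin J$. By \eqref{eq:small} and \eqref{eq:large}, eventually
\[|\varphi(x_\nu)|>t_\nu\iff\varphi\notin JR.\]
Only finitely many elements are tested in $\Defl(J,\ell_J)$. So eventually $\Defl(x_\nu,t_\nu,\ell_J)$ makes the same choices as $\Defl(J,\ell_J)$, and hence as $\Defl(z_\nu,0,\ell_J)$. Since $\ell(z_\nu)\le\ell_J$, statement (2) holds for $\tau=t_\nu$ and $z=z_\nu$.

Finally, \eqref{eq:large} shows that each element of $R$ is eventually analytic on $B_\nu$ and bounded there by $t_\nu^{-1/9}$. Apply this to the reciprocals of the pivots and to the entries of $Df$, $DG$, $D^2G$ and $H^{-1}$, for the finitely many states $\Defl(J,\ell)$ with $\ell\le\ell_J$. This gives (3) for large $\nu$. So these $x_\nu$ are not counterexamples, which is a contradiction.
\end{proof}

\section{Newton's method with a ladder of tolerances}\label{sec:newton}

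Theorem \ref{thm:gap} does not say which tolerance is correct, or what $\ell(z)$ is. The algorithm tries the possibilities in turn. We work in the following setting, which puts no condition on the zeros.

\begin{ass}\label{ass}
The sets $K,K'\subset\Omega$ are compact, $K$ meets $Z$ and lies in the interior of $K'$, and $q>\dim Z$ is an integer. We put $\ell^*=\max\{\ell(z):z\in Z\cap K'\}$.
\end{ass}

\subsection{The algorithm}
Given a state, write $y=(y',y'')$, where $y'$ holds the coordinates indexed by $P$ and $y''$ holds the free ones. The \emph{run} $(\tau,\ell)$ takes $G$ and $P$ from $\Defl(x,\tau,\ell)$ and computes
\begin{equation}\label{eq:newton}
y_0=x,\qquad y_{j+1}=\bigl(y_j'-H(y_j)^{-1}G(y_j),\ x''\bigr),\qquad s_j=\|y_{j+1}-y_j\|.
\end{equation}
If $P$ is empty, this means $y_{j+1}=y_j$. The run \emph{passes test $j$} if the state is defined at $y_j$ and
\begin{equation}\label{eq:test}
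\|f(y_j)\|\le\frac{s_j}{\tau},\qquad
s_j\le\begin{cases}\tau^2&\text{if }j=0,\\ s_{j-1}^2/\tau&\text{if }j\ge1.\end{cases}
\end{equation}

\begin{algorithm}[H]
\caption{Newton's method with a ladder of tolerances}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $f$; a point $x$ with $0<\epsilon=\|f(x)\|<1/e$; optionally $q$ and $\omega>1$, with default values $q=n$ and $\omega=(\log(1/\epsilon))^{1/(2q)}$
\ENSURE a sequence of approximations to a zero of $f$
\FOR{$\ell=0,1,2,\dots$}
\FOR{$i=1,\dots,q$}
\STATE set $\tau=\epsilon^{1/\omega^i}$ and obtain $G$ and $P$ from $\Defl(x,\tau,\ell)$
\STATE compute the iterates \eqref{eq:newton}, abandoning the run as soon as a test fails
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Quadratic convergence}

\begin{thm}\label{thm:main}
Under Assumption \ref{ass}, there is $\omega_0\ge8$, depending only on $f,K,K'$ and $q$, such that the following holds. Let $x\in K$ and $\epsilon=\|f(x)\|$, and suppose that
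\begin{equation}\label{eq:hyp}
\omega\ge\omega_0,\qquad 0<\epsilon^{1/\omega^q}\le1/\omega_0.
\end{equation}
\begin{enumerate}
\item Algorithm \ref{alg} starts at most $q(\ell^*+1)$ runs, all with $\ell\le\ell^*$, and the last one is never abandoned.
\item The last run converges to a point $\zeta\in Z$. If $\tau$ is its tolerance, then $\|x-\zeta\|\le2\tau^2$, and for all $j\ge0$,
\[\|y_{j+1}-\zeta\|\le\frac2\tau\|y_j-\zeta\|^2,\qquad \|y_j-\zeta\|\le\Bigl(\frac12\Bigr)^{2^j-1}\|x-\zeta\|.\]
\item For $0<\delta\le1/2$, an iterate with residual at most $\delta$ appears within
\[q(\ell^*+1)\bigl(2+\log_2\log_2(1/\delta)\bigr)\]
Newton steps, counted over all runs.
\end{enumerate}
For the default value of $\omega$, condition \eqref{eq:hyp} holds whenever $0<\epsilon\le\exp(-\omega_0^{2q})$.
\end{thm}

The proof uses two lemmas. The first shows that a run which passes the tests converges as claimed, whether or not its tolerance is correct. The second shows that the run supplied by Theorem \ref{thm:gap} passes them.

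\begin{lem}\label{lem:sound}
Let $0<\tau\le1/8$ and $\Ball(x,\tau)\subset\Omega$. If a run with tolerance $\tau$ passes tests $0,\dots,j$, then
\[\|f(y_j)\|\le\tau^{2^j},\qquad\|y_j-x\|\le2\tau^2.\]
If it passes all tests, then it satisfies the conclusions of Theorem \ref{thm:main}(2).
\end{lem}
\begin{proof}
By \eqref{eq:test} and induction, $s_k\le\tau^{2^k+1}$ for $k\le j$. This gives the two displayed bounds.

Suppose all tests are passed. Then $s_{j+1}\le\tau s_j\le s_j/8$. So the iterates converge to a point $\zeta$ with $\|x-\zeta\|\le2\tau^2$ and $f(\zeta)=0$. Put $e_j=\|y_j-\zeta\|$. Since $\sum_{k>j}s_k\le s_j/7$, we have $\frac67s_j\le e_j\le\frac87s_j$. Hence
\[e_{j+1}\le\frac87\cdot\frac{s_j^2}{\tau}\le\frac87\cdot\frac{49}{36}\cdot\frac{e_j^2}{\tau}\le\frac2\tau e_j^2.\]
It follows that $e_j\le(2e_0/\tau)^{2^j-1}e_0$, and $2e_0/\tau\le4\tau\le1/2$.
\end{proof}

\begin{lem}\label{lem:complete}
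If $0<\tau\le1/8$ and $z\in Z$ satisfy (1)--(3) of Theorem \ref{thm:gap}, then the run $(\tau,\ell(z))$ passes all tests.
\end{lem}
\begin{proof}
Put $M=\tau^{-1/8}\ge1$, so that $M^2\tau=\tau^{3/4}\le1/4$. We first find a common zero $\zeta$ of $G$ and $f$ with $\zeta''=x''$ and $\|\zeta-x\|\le\tau^3$. If no index is free, take $\zeta=z$. Otherwise, for $\|w-z''\|<\tau^4$, consider
\[T_w(v)=v-H(z)^{-1}G(v,w),\qquad\|v-z'\|\le\tau^3.\]
The points $(v,w)$ are within $2\tau^3$ of $z$, and so lie in $\Ball(x,\tau)$. Using $G(z)=0$, we get
\[\|DT_w\|\le2M^2\tau^3\le1/2,\qquad\|T_w(z')-z'\|\le M^2\tau^4\le\tau^3/4.\]
So $T_w$ has a unique fixed point $\phi(w)$, and $\|\phi(w)-z'\|\le\tau^3/2$. By uniqueness and the implicit function theorem, $\phi$ is analytic and $\phi(z'')=z'$.

The state is final at $z$. By Lemma \ref{lem:final}, the analytic map $w\mapsto f(\phi(w),w)$ vanishes near $z''$. By the identity theorem, it vanishes on the whole ball $\|w-z''\|<\tau^4$. This ball contains $x''$, so we may take $\zeta=(\phi(x''),x'')$. Indeed, $\|\zeta-x\|\le\tau^3/2+\tau^5\le\tau^3$.

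Put $e_j=\|y_j-\zeta\|$. If $e_j\le\tau^3$, then the segment from $y_j$ to $\zeta$ lies in $\Ball(x,\tau)$, and Taylor's formula gives
\[e_{j+1}\le\tfrac12M^2e_j^2\le\tfrac12e_j.\]
By induction, the state is defined at every iterate, and $e_j/2\le s_j\le3e_j/2$. Therefore
\[s_0\le\tfrac32\tau^3\le\tau^2,\qquad s_{j+1}\le3M^2s_j^2\le s_j^2/\tau,\qquad\|f(y_j)\|\le Me_j\le2Ms_j\le s_j/\tau.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\omega_1$ be given by Theorem \ref{thm:gap}. Choose $\omega_0\ge\omega_1$ so that all points within $1/\omega_0$ of $K$ lie in $K'$. Under \eqref{eq:hyp}, the ladder \eqref{eq:ladder} with $\tau_0=\epsilon$ satisfies the hypotheses of Theorem \ref{thm:gap}. The resulting zero $z$ lies in $K'$, so $\ell(z)\le\ell^*$. By Lemma \ref{lem:complete}, one of the first $q(\ell^*+1)$ runs passes all tests. The algorithm remains in this run or in an earlier one, which proves (1). Lemma \ref{lem:sound} gives (2).

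For (3), let $j=\lceil\log_2\log_2(1/\delta)\rceil$. Within $j+1$ steps, each run is either abandoned or passes test $j$. In the latter case $\|f(y_j)\|\le2^{-2^j}\le\delta$.

Finally, let $t=\log(1/\epsilon)\ge\omega_0^{2q}$ and $\omega=t^{1/(2q)}$. Then $\omega\ge\omega_0$ and $\epsilon^{1/\omega^q}=e^{-\sqrt t}\le e^{-\omega_0}\le1/\omega_0$.
\end{proof}

In Theorem \ref{thm:main}, a run may last a long time before it is abandoned, and the factor $2/\tau$ depends on $x$. Both features disappear if we fix $\omega$ and restart from the current point after a fixed number of steps. Put
\[j_*=\lceil2q\log_2\omega\rceil+1.\]
Let $N_\omega(x)$ be the iterate $y_{j_*}$ of the first run of Algorithm \ref{alg} that passes tests $0,\dots,j_*$. For $x\in Z$, let $N_\omega(x)=x$.

\begin{thm}\label{thm:stationary}
Under Assumption \ref{ass}, for every sufficiently large $\omega$ there is $\bar\epsilon>0$ with the following property. If $x_0\in K$ and $\|f(x_0)\|\le\bar\epsilon$, then the iterates $x_{k+1}=N_\omega(x_k)$ are defined, and each takes at most $q(\ell^*+1)(j_*+1)$ Newton steps. They converge to a point $\zeta\in Z$ with $\|x_0-\zeta\|\le\|f(x_0)\|^{1/\omega^q}$, and
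\[\|x_{k+1}-\zeta\|\le\dist(x_k,Z)^2\le\|x_k-\zeta\|^2\qquad\text{for all }k\ge0.\]
\end{thm}
\begin{proof}
Choose a compact neighborhood $K_1$ of $K$ in the interior of $K'$, and let $\omega_0$ be the constant of Theorem \ref{thm:main} for $K_1$ and $K'$. Let $\omega\ge\omega_0$ and $\eta=\omega^{-q}$. Let $\Lambda$ be a Lipschitz constant of $f$ on $K'$. Choose $\bar\epsilon$ so that $\bar\epsilon^{\,\eta}\le1/\omega_0$ and $2\Lambda\bar\epsilon\le1$, and so that all points within $3\bar\epsilon^{\,\eta}$ of $K$ lie in $K_1$.

Write $\epsilon_k=\|f(x_k)\|$, and suppose that $x_k\in K_1$ and $\epsilon_k\le\bar\epsilon$. By Theorem \ref{thm:main}, the point $x_{k+1}$ is found within the stated number of steps. All tolerances used are at most $\epsilon_k^\eta$, and $2^{j_*}\ge2/\eta^2$. So Lemma \ref{lem:sound} gives
\[\epsilon_{k+1}\le\epsilon_k^{2/\eta}\le\epsilon_k/2,\qquad\|x_{k+1}-x_k\|\le2\epsilon_k^{2\eta}.\]
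These bounds also hold if $\epsilon_k=0$. For $k\ge1$ they imply $\|x_{k+1}-x_k\|\le2\epsilon_{k-1}^4$. The total length of the steps is therefore at most $2\epsilon_0^{2\eta}+4\epsilon_0^4\le\epsilon_0^\eta$. By induction, all iterates lie in $K_1$. They converge to a zero $\zeta$ with $\|x_0-\zeta\|\le\epsilon_0^\eta$ and $\|x_{k+1}-\zeta\|\le4\epsilon_k^4$.

Since $\dist(x_k,Z)\le\|x_k-\zeta\|\le\epsilon_0^\eta$, a zero nearest to $x_k$ exists and lies in $K_1$. Hence $\epsilon_k\le\Lambda\dist(x_k,Z)$, and
\[\|x_{k+1}-\zeta\|\le4\Lambda^2\bar\epsilon^{\,2}\dist(x_k,Z)^2\le\dist(x_k,Z)^2.\qedhere\]
\end{proof}

\begin{rmk}
Over $\mathbb{R}$, an analytic inequality $g\ge0$ becomes the equation $g-S^2=0$ in one more variable. Starting from $S=\sqrt{\max\{g(x),0\}}$ makes the residual of this equation equal to the violation of the inequality. Both theorems therefore apply, in the enlarged set of variables, to systems of analytic equations and non-strict inequalities. This includes the Karush--Kuhn--Tucker system of an analytic optimization problem, with no constraint qualification or second-order condition.
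\end{rmk}

\subsection{Examples}
The first example shows that the condition $q>\dim Z$ is needed in every positive dimension.

\begin{exm}[Example \ref{ex:running} continued]\label{ex:sharp}
Let $f_a=Y_a^2-X_a^6$ for $a=1,\dots,d$. The zero set is a union of graphs $Y_a=\pm X_a^3$, so $\dim Z=d$. Take any tolerances $\tau_1,\dots,\tau_d\in(0,10^{-3}]$ and any $0<\epsilon\le\min_a\tau_a^3$. Let $x$ have coordinates
\[X_a=u_a=(\tau_a/4)^{1/3},\qquad Y_a=v_a=\bigl(u_a^6+\epsilon/\sqrt d\bigr)^{1/2}.\]
Then $\|f(x)\|=\epsilon$. Deflation and Newton's method act on each block $(X_a,Y_a)$ separately. Consider block $a$ in a run with tolerance $\tau_a$. We have
\[2v_a<\tau_a,\qquad6u_a^5<\tau_a,\qquad30u_a^4<\tau_a,\qquad120u_a^3>\tau_a.\]
For $\ell=0$, the block has no pivot, and $f_a$ keeps its nonzero value. For $\ell=1$, the block contributes only $2Y_a$ to $G$, and $f_a=-u_a^6$ from the first step on. For $\ell\ge2$, it contributes $2Y_a$ and $-30X_a^4$, so each step multiplies $X_a$ by $3/4$. No run converges quadratically to a zero.

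The ladder \eqref{eq:ladder} with $q=d$ and $\omega\ge3$ satisfies our conditions as soon as $\tau_d\le10^{-3}$. Moreover $x\to0$ as $\tau_d\to0$. So the conclusions of Theorems \ref{thm:gap} and \ref{thm:main} fail for $q=\dim Z$ when $K$ is a closed ball about the origin.
\end{exm}

The second example shows that the bound on $\|x_0-\zeta\|$ in Theorem \ref{thm:stationary} cannot have an exponent independent of $f$. It applies to any iteration that chooses at each point among finitely many rational maps. For polynomial $f$, the operator $N_\omega$ is of this kind on the region covered by the theorem.

\begin{exm}\label{ex:holder}
Let $f(A,T,Y)=Y^2-AT^{2k}$ over $\mathbb{R}$, with $k\ge2$. Let $x=(a,t,0)$ with $a\in[1,2]$ and $t>0$, so that $\dist(x,Z)\le\sqrt2\,t^k$. Suppose that $N$ chooses among finitely many rational maps and that, for each $a$,
\begin{equation}\label{eq:impossible}
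\|N(x)-x\|=o(t),\qquad\dist(N(x),Z)=o(t^k)\qquad\text{as }t\to0.
\end{equation}
Then there is one map which, for infinitely many $a$, is chosen along a sequence $t\to0$. Let $Q(a,t)$ be its last coordinate restricted to $Y=0$. By \eqref{eq:impossible} and the equation of $Z$, we have $Q(a,t)^2/t^{2k}\to a$ along these sequences. Expand $Q$ as a Laurent series in $t$. Its leading coefficient is a rational function $c(a)$, and we obtain $c(a)^2=a$ for infinitely many $a$. This is impossible.

Now suppose the iterates of $N$ converged to a zero $\zeta$ with $\|N(x)-\zeta\|=O(\dist(x,Z)^2)$ and $\|x-\zeta\|=O(\dist(x,Z)^\eta)$ for some $\eta>1/k$. Then \eqref{eq:impossible} would hold. So $\eta\le1/k$. The same conclusion holds if we only require $\|x_{j+1}-\zeta\|\le C\|x_j-\zeta\|^2$ with a uniform $C$: apply the argument to the $s$-fold composition of $N$, where $2^s\eta>1$.
\end{exm}

\section{Cost and comparison}\label{sec:cost}

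\subsection{Cost of a step}
Suppose the Taylor coefficients of $f$ of order at most $\ell+1$ are given at a point. After $k\le\ell$ rounds, $F$ has at most $m(n+1)^k$ members. It suffices to store their Taylor polynomials of degree $\ell+1-k$, and those of the coefficients of the fields to degree $\ell-k$. Each polynomial has at most $(n+1)^{\ell+1}$ coefficients, and there are at most $n$ pivots in total. So $\Defl(x,\tau,\ell)$ takes $m(n+1)^{O(\ell+1)}$ arithmetic operations and comparisons.

Repeating the recorded choices at $y_j$ gives $G(y_j)$ and $H(y_j)$ within the same bound. The Newton step then solves one linear system of order at most $n$. For bounded $\ell^*$ and $q\le n$, the work in Theorem \ref{thm:main}(3) is thus a polynomial in $m$ and $n$ times $2+\log_2\log_2(1/\delta)$. This excludes the evaluation of derivatives and of the $q$ tolerances.

\subsection{Isolated zeros}
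At an isolated zero $\xi$, shrink $\Omega$ so that $Z=\{\xi\}$ and take $q=1$. Both theorems then give convergence to $\xi$, with $\ell^*=\ell(\xi)$.

In this case the factor $2/\tau$ in Theorem \ref{thm:main} can be replaced by a constant, after increasing $\omega_0$. Indeed, \eqref{eq:loj} gives $\|x-\xi\|\le C\tau^{\omega\theta}\le\tau^2$. Each of the finitely many functions tested by $\Defl(\xi,0,\ell^*)$ is then either $O(\tau^2)$ at $x$ or bounded away from zero. So all choices agree with those at $\xi$. The last run is Newton's method for one of finitely many systems with $H(\xi)$ invertible, and the usual estimate applies.

At a deflation-one zero, Lemma \ref{lem:isolated} shows that at most two runs are needed, using derivatives of order at most two. We recover the quadratic convergence of \cite[Theorem 12]{LLZ} with no random vector and no supplied tolerance. We do not claim a lower cost there: the two-step method differentiates along one kernel direction, whereas we differentiate along all of them.

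\section{Conclusion and possible extensions}

Deflation with $\dim Z+1$ tolerances restores quadratic convergence near every zero of an analytic system, uniformly on compact sets. The results are theoretical, and we have not tested the algorithm numerically. Three questions remain open.

\begin{itemize}
\item \textbf{Explicit constants.} The proof of Theorem \ref{thm:gap} gives no value for $\omega_1$. For polynomial systems, effective \L ojasiewicz inequalities may lead to a bound in terms of the degrees and the coefficients.
\item \textbf{Cheaper deflation.} Our cost bound is exponential in $\ell^*$. It would be useful to prove a gap theorem for a more economical scheme, such as that of \cite{Lec}.
\item \textbf{Inexact data.} At semiregular zeros, the iteration of \cite{Zeng} attains an error of the order of the data error. We do not know whether the correct run can be recognized from perturbed data near an arbitrary zero.
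\end{itemize}

\end{document}
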